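\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\per}{per}

\title{Optimal accuracy of vector transport by parallelization\\ in Riemannian stochastic variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
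Variance reduction on a manifold requires gradients to be moved between tangent spaces. One inexpensive way to move a vector is to fix a frame and keep its coordinates. This paper asks how close such a transport can be to parallel translation. On a ball in a Hadamard manifold of bounded curvature, we determine the best error constant, up to constants depending only on the dimension, in terms of primitives of the Pontryagin forms. It is $O(r^{1/3})$ on a ball of radius $r\ge1$, whereas the standard construction gives $O(r)$. The cube root is attained in every dimension $d\ge6$, and the constant is bounded for $d\le3$. We also show that this constant determines the stable step sizes of the Riemannian stochastic variance reduced gradient (R-SVRG) algorithm, which are of order $r^{-2/3}$ in the worst case for the best frame. On the symmetric positive definite (SPD) manifold, the Cholesky frame is optimal within a factor of two for every matrix size.
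\end{abstract}

\section{Introduction}

Many estimation problems take the form
\begin{equation}\label{eq:problem}
\min_{w\in\M} f(w):=\frac1N\sum_{n=1}^N f_n(w),
\end{equation}
where $\M$ is a Riemannian manifold and the number $N$ of losses is large. In Euclidean space, the \emph{stochastic variance reduced gradient} algorithm \cite{JZ} converges linearly on smooth strongly convex problems by correcting each sampled gradient with gradients from an earlier point. On a manifold, the correction must first be carried to the current tangent space. Zhang, Reddi, and Sra \cite{ZRS} use parallel translation for this purpose. Sato, Kasai, and Mishra \cite{SKM} allow an isometric vector transport $\mathcal T$.

The transport enters the rate in \cite{SKM} through a constant $\theta$ that compares it with the parallel translation $P$. Along geodesics, the comparison reads
\begin{equation}\label{eq:theta}
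\|\mathcal T^{z\leftarrow w}-P^{z\leftarrow w}\|\le\theta\,\dist(w,z).
\end{equation}
The constant is multiplied by the size of the individual gradients, which need not vanish at the solution. It therefore affects the rate even in the final iterations. A finite $\theta$ exists near each point \cite[Lemma 3.5]{HGA}, and complexity analyses assume one on the region containing the iterates \cite[Assumption 1]{HG}. Using these analyses on large regions, as suggested in \cite{SKM}, requires knowing how $\theta$ grows with the region.

For the centroid problem, \cite{SKM} uses \emph{transport by parallelization} \cite{HAG15,HAG17,YHAG}: an orthonormal basis is fixed at every point, and vectors keep their coordinates. These are exactly the isometric transports that do not depend on the path, and they require no inverse retraction. In this paper, we consider the following question.
\begin{quote}
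How small can $\theta$ be made by choosing the bases well? In particular, does a bound on the curvature give a bound on $\theta$?
\end{quote}

We work on Hadamard manifolds with sectional curvature in $[-1,0]$. They are diffeomorphic to $\R^d$, so frames always exist. Nevertheless, the answer to the second question is negative. For a ball $\Omega$, possibly all of $\M$, let $\Theta(\Omega)$ be the best value of $\theta$. Let $h_j(\Omega)$ be the least supremum norm of a primitive of the Pontryagin form of degree $4j$. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
1+\Theta(\Omega)\ \asymp\ 1+\max_{1\le j\le d/4}h_j(\Omega)^{1/(4j-1)},
\end{equation}
with constants depending only on $d$. It follows that $\Theta=O(r^{1/3})$ on balls of radius $r\ge1$. Theorem~\ref{thm:example} gives, for every $d\ge6$, an explicit manifold on which this order is attained.

This growth affects the algorithm itself. Theorem~\ref{thm:step} shows that the largest step size that is locally stable for all epoch lengths, on a fixed class of problems with condition number at most two, has order $(1+\theta)^{-2}$. On our example, no frame on the whole manifold admits such a step size. With parallel translation, the step size $1/3$ suffices.

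The general estimate previously available comes from the \emph{radial frame}, which is obtained by parallel translation from the center of the ball. It gives $\theta=O(r)$; this is the exponential gauge estimate of \cite{Uhl}. Related curvature estimates on balls are used for optimization with inexact transports in \cite{DGM}. On our example the radial frame does have $\theta$ of order $r$, so the improvement requires a different frame. We are not aware of earlier work that determines the optimal order.

Our methods have several precedents in geometry. The lower bound uses Chern--Simons forms \cite{CS}. Bounded and linearly growing primitives appear in \cite{Gro,JoZ,CX}, and characteristic classes in bounded de Rham cohomology appear in \cite{ABW,Eng}. The upper bound adapts to frame bundles the cochain rounding argument of Chambers, Dotterrer, Manin, and Weinberger \cite{CDMW}; see also \cite{Man}. The example belongs to the family of metrics on vector bundles studied by Anderson \cite{And}. Our contributions are the formula \eqref{eq:intro}, the sharp growth rate, and their consequences for R-SVRG.

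Section~\ref{sec:prelim} fixes the geometric notation, and Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:global} determines the best transport error, and Section~\ref{sec:local} relates it to the local convergence rate. Section~\ref{sec:spd} treats the SPD manifold. Lemmas that are not quoted from the literature are proved in Appendix~\ref{app}.

\section{Riemannian geometry and vector transport}\label{sec:prelim}

We follow the terminology of \cite{AMS}. The following assumption is in force throughout.

\begin{assumption}\label{as:M}
The manifold $\M$ is smooth, complete, and simply connected, with dimension $d\ge2$ and sectional curvature in $[-1,0]$. The set $\Omega$ is the open ball with center $o$ and radius $r\in(0,\infty]$.
\end{assumption}

We fix an orientation. The letter $C$ denotes positive constants that depend only on $d$ and may change between occurrences. We write $\nabla$ for the Levi-Civita connection and $F$ for its curvature, viewed as a two-form with values in the endomorphisms of $T\M$. Thus $\|F(u,v)\|\le C\|u\|\|v\|$. Linear maps carry the operator norm, and the norm of a form is its largest value on unit vectors. Parallel translation from $w$ to $z$ along a curve $\gamma$ is written $P_\gamma^{z\leftarrow w}$, without the subscript if $\gamma$ is the geodesic.

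\begin{definition}
A frame on $\Omega$ is a smooth family of linear isomorphisms $B_w\colon\R^d\to T_w\M$, $w\in\Omega$. It is orthonormal if every $B_w$ is an isometry. Its transport by parallelization is $\mathcal T^{z\leftarrow w}=B_zB_w^{-1}$.
\end{definition}

For any retraction $R$, this gives the vector transport $\mathcal T_\eta=\mathcal T^{R_w(\eta)\leftarrow w}$. It is path independent, in the sense that $\mathcal T^{z\leftarrow y}\mathcal T^{y\leftarrow w}=\mathcal T^{z\leftarrow w}$. Conversely, every smooth path-independent transport comes from a frame, namely $B_w=\mathcal T^{w\leftarrow o}B_o$.

\begin{definition}
For a frame $B$ and $u\in T_w\M$, let $\Gamma_B(u)=(\nabla_uB)B_w^{-1}$. We set
\[
\theta(B)=\sup_{w\in\Omega,\ \|u\|_w=1}\|\Gamma_B(u)\|,\qquad
\Theta(\Omega)=\inf\{\theta(B): B\text{ is an orthonormal frame on }\Omega\}.
\]
\end{definition}

The next lemma shows that, for an orthonormal frame, $\theta(B)$ is the least constant in \eqref{eq:theta}. It also covers the retraction curves used in \cite{SKM}.

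\begin{lemma}\label{lem:theta}
For any frame $B$ and $z=\Exp_w(u)$, we have $P^{w\leftarrow z}B_zB_w^{-1}=I+\Gamma_B(u)+O(\|u\|^2)$ as $u\to0$. If $B$ is orthonormal, then every curve $\gamma$ in $\Omega$ from $w$ to $z$ satisfies
\[
\|B_zB_w^{-1}-P_\gamma^{z\leftarrow w}\|\le\theta(B)\operatorname{length}(\gamma).
\]
\end{lemma}

We also need the standard estimate for the dependence of parallel translation on its endpoints.

\begin{lemma}\label{lem:variation}
Let $x(t)$ and $w(t)$ be curves, and let $e(t)$ be an orthonormal frame along $x(t)$. Then
\[
\Bigl\|\frac{\mathrm D}{\dd t}\bigl(P^{w\leftarrow x}e\bigr)\Bigr\|
\le\Bigl\|\frac{\mathrm D}{\dd t}e\Bigr\|+C\dist(x,w)\max\{\|\dot x\|,\|\dot w\|\}.
\]
\end{lemma}

The radial frame centered at $y$ is $B^y_w=P^{w\leftarrow y}e$, where $e$ is a positively oriented orthonormal basis at $y$. Lemma~\ref{lem:variation} gives
\begin{equation}\label{eq:radial}
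\|\Gamma_{B^y}(u)\|\le C\dist(y,w)\|u\|,\qquad u\in T_w\M.
\end{equation}
This is the linear bound mentioned in the introduction.

\section{R-SVRG with transport by parallelization}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{SKM} with a fixed step size, the last iterate as the next reference point (option II), and transport by parallelization. The frame is chosen in advance, and the retraction is any smooth retraction.

\begin{algorithm}[h]
\caption{R-SVRG with a frame $B$ for Problem \eqref{eq:problem}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Step size $\alpha>0$, epoch length $m\ge1$, and initial point $\tilde w^0$.
\FOR{$s=1,2,\dots$}
\STATE Set $w_0^s=\tilde w^{s-1}$ and $c_n=B_{w_0^s}^{-1}\bigl(\grad f_n(w_0^s)-\grad f(w_0^s)\bigr)$ for $n=1,\dots,N$.
\FOR{$t=1,\dots,m$}
\STATE Draw $i_t^s$ uniformly from $\{1,\dots,N\}$, independently of the past.
\STATE Set $\xi_t^s=\grad f_{i_t^s}(w_{t-1}^s)-B_{w_{t-1}^s}c_{i_t^s}$ and $w_t^s=R_{w_{t-1}^s}(-\alpha\xi_t^s)$.
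\ENDFOR
\STATE Set $\tilde w^s=w_m^s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\sum_nc_n=0$, the direction $\xi_t^s$ is an unbiased estimate of the gradient for every frame. Its variance, however, depends on the frame. Replacing $B$ in each epoch by the radial frame centered at $\tilde w^{s-1}$ gives R-SVRG with parallel translation.

\section{Global analysis of the transport error}\label{sec:global}

We first collect the required facts about characteristic forms. We then prove \eqref{eq:intro} and construct the example.

\subsection{Characteristic forms and existing lemmas}

For $1\le j\le d/4$, let $p_j=\tr(F^{\wedge2j})$. These closed $4j$-forms generate the same algebra as the usual Pontryagin forms, and we use that name for them. Define
\[
h_j(\Omega)=\inf\Bigl\{\sup_\Omega\|\beta\|:\ \beta\text{ is smooth and }\dd\beta=p_j\text{ on }\Omega\Bigr\},\qquad
h(\Omega)=\max_{1\le j\le d/4}h_j(\Omega)^{1/(4j-1)}.
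\]
These quantities may be infinite. For $d\le3$, we set $h(\Omega)=0$.

Let $G=\mathrm{SO}(d)$. Let $\mathcal Q$ consist of the invariant polynomials $\tr(X^{2j})$, $1\le j<d/2$, together with the Pfaffian $\Pf$ if $d$ is even. We identify each polynomial with its polarization. Let $\mathcal Q_k$ be the set of $Q\in\mathcal Q$ with $2\deg Q-1=k$.

\begin{lemma}[Transgression formula; see \cite{CS,GHV}]\label{lem:trans}
Let $D^0$ and $D^1=D^0+\Gamma$ be connections on $T\Omega$ with curvatures $F_0$ and $F_1$. Let $Q\in\mathcal Q$ have degree $l$. If $Q=\Pf$, suppose that both connections preserve the metric. Then
\[
Q(F_1)-Q(F_0)=\dd\Bigl(l\int_0^1Q(\Gamma,F_t,\dots,F_t)\,\dd t\Bigr),\qquad
F_t=(1-t)F_0+tF_1-t(1-t)\Gamma\wedge\Gamma.
\]
\end{lemma}

Let $\pi\colon\mathcal F\to\Omega$ be the bundle of positively oriented orthonormal bases, and let $\omega$ be its connection form. We give $\mathcal F$ the metric $\|\pi_*v\|^2+\|\omega(v)\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The \emph{Chern--Simons form} $TQ$ on $\mathcal F$ is the expression in parentheses in Lemma~\ref{lem:trans}, with $\Gamma$, $F_0$, and $F_1$ replaced by $\omega$, $0$, and the curvature form of $\omega$. In particular, $\|TQ\|\le C$.

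\begin{lemma}[\cite{CS}]\label{lem:CS}
We have $\dd\,TQ=\pi^*Q(F)$. For each $e\in\mathcal F$, the pullback of $TQ$ under $g\mapsto eg$ is a closed bi-invariant form $\tau_Q$ on $G$ that does not depend on $e$ or $\M$.
\end{lemma}

\begin{lemma}[Homotopy groups of $\mathrm{SO}(d)$; see \cite{Ser,GHV,FOT}]\label{lem:periods}
For $k\ge1$, the abelian group $\pi_k(G)$ is finitely generated, and
\[
\per\colon\pi_k(G)\to\R^{\mathcal Q_k},\qquad \per[g]=\Bigl(\int_{S^k}g^*\tau_Q\Bigr)_{Q\in\mathcal Q_k},
\]
becomes an isomorphism after tensoring with $\R$. Thus its kernel is finite and its image is a lattice of full rank.
\end{lemma}

\subsection{The best transport by parallelization}

The main theorem uses three further lemmas. The first explains why the Pfaffian does not appear in \eqref{eq:intro}.

\begin{lemma}\label{lem:euler}
If $d$ is even, then $\Pf(F)$ has a smooth primitive of norm at most $C$ on $\M$.
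\end{lemma}

The second says that, on one simplex, large periods are the only obstacle to a small Lipschitz constant.

\begin{lemma}\label{lem:extension}
For $k\ge1$ and $\Lambda>0$, there is $\Lambda'=\Lambda'(d,k,\Lambda)$ with the following property. Let $g$ be a Lipschitz map from the standard $k$-simplex $\sigma$ to $G$. Suppose that $g|_{\partial\sigma}$ is $\Lambda$-Lipschitz and that $|\int_\sigma g^*\tau_Q|\le\Lambda$ for all $Q\in\mathcal Q_k$. Then $g$ is homotopic, relative to $\partial\sigma$, to a $\Lambda'$-Lipschitz map.
\end{lemma}

The third uses Riemannian centroids to replace $\Omega$ by a simplicial complex. Each simplex carries its standard Euclidean metric.

\begin{lemma}\label{lem:complex}
There are a locally finite simplicial complex $X$ with $\dim X\le C$ and continuous maps $\psi\colon X\to\Omega$ and $\phi\colon\Omega\to X$ with the following properties.
\begin{enumerate}
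\item On each simplex, $\psi$ is $C$-Lipschitz, and its values are within distance $4$ of the image of each vertex.
\item Each $w\in\Omega$ has a neighborhood that $\phi$ maps into one simplex with Lipschitz constant at most $C$. Moreover, $\dist(\psi(\phi(w)),w)\le2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:M},
\[
C^{-1}\bigl(1+h(\Omega)\bigr)\le1+\Theta(\Omega)\le C\bigl(1+h(\Omega)\bigr).
\]
The lower bound also holds for $1+\theta(B)$ when $B$ is a frame that is not orthonormal. In particular, $\M$ has a frame with $\theta(B)<\infty$ if and only if every $p_j$ has a bounded primitive.
\end{theorem}

We record the main consequences before giving the proof.

\begin{corollary}\label{cor:growth}
Under Assumption~\ref{as:M}, the following hold.
\begin{enumerate}
\item If $r<\infty$, then $\Theta(\Omega)\le C(1+r)^{1/3}$.
\item If the sectional curvature is at most $-a^2$, where $0<a\le1$, then $\Theta(\M)\le Ca^{-1/3}$.
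\item If $d\le3$, or if the metric is locally the Hessian of a function in suitable coordinates, then $\Theta(\M)\le C$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be any frame. It is parallel for the connection $D^0=\nabla-\Gamma_B$, so $D^0$ is flat. Lemma~\ref{lem:trans} with $D^1=\nabla$ gives
\[
h_j(\Omega)\le C\theta(B)\bigl(1+\theta(B)^2\bigr)^{2j-1}\le C\bigl(1+\theta(B)\bigr)^{4j-1}.
\]
This proves the lower bound. For the upper bound, we may suppose that $h(\Omega)<\infty$.

\medskip\noindent\emph{Step 1: rescaling.}
Multiply all lengths by $\lambda=1+h(\Omega)$. Assumption~\ref{as:M} still holds, and $\nabla$ and $p_j$ are unchanged. The quantities $\Theta$ and $h_j$ are divided by $\lambda$ and $\lambda^{4j-1}$, respectively. It therefore suffices to prove $\Theta(\Omega)\le C$ when every $p_j$ has a primitive of norm at most $1$.

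In this situation, each $Q(F)$ with $Q\in\mathcal Q$ has a primitive $\beta_Q$ of norm at most $C$. For the Pfaffian we use Lemma~\ref{lem:euler}, and for forms of degree greater than $d$ we take $\beta_Q=0$. By Lemma~\ref{lem:CS}, the forms
\[
\Phi_Q=TQ-\pi^*\beta_Q
\]
on $\mathcal F$ are closed, have norm at most $C$, and restrict to $\tau_Q$ on the fibers.

\medskip\noindent\emph{Step 2: the induction statement.}
Take $X$, $\psi$, and $\phi$ from Lemma~\ref{lem:complex}. A \emph{lift} is a map $s\colon X\to\mathcal F$ with $\pi\circ s=\psi$. All maps and homotopies below are continuous and Lipschitz on each cell, with no uniform constant unless one is stated. Stokes' theorem holds in this class. So does the homotopy extension property, because the usual retraction of a prism onto its bottom and sides is Lipschitz. Continuous homotopies between Lipschitz maps into $G$, relative to the boundary, can be made Lipschitz by approximation.

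We claim that for each $k\le\dim X$ there is a lift that is homotopic to a constant map into $\mathcal F$ and is $C$-Lipschitz on every simplex of dimension at most $k$. The constant grows with $k$, which is harmless because $\dim X\le C$. For $k=0$, take $B^o\circ\psi$, which can be contracted along the geodesics to $o$.

Now let $s$ be such a lift for $k-1$. Write $\Phi=(\Phi_Q)_{Q\in\mathcal Q_k}$ and $\tau=(\tau_Q)_{Q\in\mathcal Q_k}$. We first bound the integrals of $\Phi$ over the $k$-simplices and then bound the Lipschitz constants. If $\mathcal Q_k$ is empty, we skip Step 3 and set $s'=s$.

\medskip\noindent\emph{Step 3: rounding.}
Orient the simplices of $X$. Fix a homotopy from a constant map to $s$. For each $(k-1)$-simplex $\rho$, let $b(\rho)$ be the integral of the pullback of $\Phi$ over $[0,1]\times\rho$. Since $\Phi$ is closed, every $k$-simplex $\sigma$ satisfies
\begin{equation}\label{eq:coboundary}
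\int_\sigma s^*\Phi=b(\partial\sigma).
\end{equation}
By Lemma~\ref{lem:periods}, we can choose $n(\rho)\in\pi_k(G)$ with $\|b(\rho)+\per n(\rho)\|\le C$.

Represent $n(\rho)$ by a map $[0,1]\times\rho\to G$ that equals $I$ on the boundary. These maps fit together over the $(k-1)$-skeleton. Extend them to $U\colon[0,1]\times X\to G$ with $U(0,\cdot)=I$, and set
\[
S(t,x)=s(x)U(t,x),\qquad s'=S(1,\cdot).
\]
Then $s'$ is a lift that is homotopic to $s$ and agrees with $s$ on the $(k-1)$-skeleton. We also have
\begin{equation}\label{eq:period}
\int_{[0,1]\times\rho}S^*\Phi=\per n(\rho).
\end{equation}
To see this, fix $x_0\in\rho$ and deform $S$ through the maps $s(x_0+\varepsilon(x-x_0))U(t,x)$, $0\le\varepsilon\le1$. On the boundary of $[0,1]\times\rho$, the deformation factors through $\rho$. Since $\dim\rho=k-1$, this part contributes nothing to Stokes' formula for the $k$-form $\Phi$. At $\varepsilon=0$, the map lies in one fiber and the integral is $\int U^*\tau=\per n(\rho)$.

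Stokes' formula on $[0,1]\times\sigma$, together with \eqref{eq:coboundary} and \eqref{eq:period}, now gives
\begin{equation}\label{eq:rounded}
\Bigl\|\int_\sigma (s')^*\Phi\Bigr\|=\|(b+\per n)(\partial\sigma)\|\le C.
\end{equation}

\medskip\noindent\emph{Step 4: reducing the Lipschitz constants.}
Fix a $k$-simplex $\sigma$, and let $y$ be the image under $\psi$ of one of its vertices. On $\sigma$, write $s'(x)=B^y_{\psi(x)}g(x)$ with $g\colon\sigma\to G$. Then
\[
(s')^*\omega=g^{-1}\bigl((B^y\circ\psi)^*\omega\bigr)g+g^{-1}\dd g.
\]
The first term is bounded by $C$, by \eqref{eq:radial} and Lemma~\ref{lem:complex}. Hence the Lipschitz constants of $s'$ and $g$ on any face differ by at most $C$. By induction, $g|_{\partial\sigma}$ is $C$-Lipschitz. For $k=1$, this follows simply from the compactness of $G$.

Put $\psi_t(x)=\Exp_y(t\Exp_y^{-1}\psi(x))$ and consider the homotopy $B^y_{\psi_t(x)}g(x)$. It starts in the fiber over $y$ and ends at $s'$. Geodesic contraction does not increase distances, so this homotopy is $C$-Lipschitz on each lateral face of $[0,1]\times\sigma$. Since $\Phi$ is closed and bounded,
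\[
\Bigl\|\int_\sigma(s')^*\Phi-\int_\sigma g^*\tau\Bigr\|\le C.
\]
By \eqref{eq:rounded}, Lemma~\ref{lem:extension} applies. It gives a homotopy $g_t$, relative to $\partial\sigma$, from $g$ to a $C$-Lipschitz map.

The maps $g^{-1}g_t$ on the different $k$-simplices equal $I$ on the boundaries. They therefore fit together and extend to a homotopy of maps $X\to G$ starting at $I$. Multiplying $s'$ on the right by the final map completes the induction.

\medskip\noindent\emph{Step 5: returning to $\Omega$.}
Let $s$ be the lift obtained for $k=\dim X$, and define
\[
B_w=P^{w\leftarrow\psi(\phi(w))}s(\phi(w)).
\]
By Lemmas~\ref{lem:variation} and \ref{lem:complex}, this is a locally Lipschitz field of orthonormal bases with $\|\nabla B\|\le C$ almost everywhere.

It remains to smooth $B$. Take a locally finite partition of unity $\{\chi_i\}$ with compact supports in charts, and let $B_i$ be a mollification of $B$ near the support of $\chi_i$. As the mollification radius tends to zero, $B_i\to B$ uniformly there and $\limsup\|\nabla B_i\|_\infty\le C$. Moreover,
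\[
\nabla\sum_i\chi_iB_i=\sum_i\chi_i\nabla B_i+\sum_i\dd\chi_i\otimes(B_i-B).
\]
Sufficiently small radii thus give a smooth frame that is uniformly close to $B$ and has covariant derivative at most $C$. The Gram--Schmidt process makes it orthonormal and increases this bound by a factor depending only on $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Let $\gamma\colon[0,\ell]\to\M$ be the unit-speed geodesic from $o$ to $w$. The Poincar\'e lemma in normal coordinates gives a smooth primitive of $p_j$,
\[
\beta_w(v_1,\dots,v_{4j-1})=\int_0^\ell p_j(\dot\gamma,J_1,\dots,J_{4j-1})\,\dd t,
\]
where $J_i$ is the Jacobi field with $J_i(0)=0$ and $J_i(\ell)=v_i$. As in \cite{Gro,JoZ,CX}, comparison gives $\|J_i(t)\|\le\|v_i\|$ in general, and $\|J_i(t)\|\le e^{-a(\ell-t)}\|v_i\|$ if the curvature is at most $-a^2$. Hence $h_j\le Cr$ and $h_j\le C/a$, respectively. Since $4j-1\ge3$, the first two claims follow.

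In the third case, $h(\M)=0$. This holds by definition for $d\le3$, and the Pontryagin forms of a Hessian metric vanish identically \cite{AA}.
\end{proof}

\subsection{A manifold that attains the cube root}

The example contains a flat copy of $\R^4$ whose normal bundle has constant nonzero curvature.

\begin{theorem}\label{thm:example}
For each $d\ge6$, there are a manifold $\M$ as in Assumption~\ref{as:M} and a point $o\in\M$ such that, for every $r$, every frame on $\Omega$ satisfies
\[
1+\theta(B)\ge C^{-1}r^{1/3}.
\]
In particular, every frame on $\M$ has $\theta(B)=\infty$. The radial frame on $\Omega$ satisfies $\theta(B^o)\ge r/8$.
\end{theorem}

\begin{proof}
We construct the example for $d=6$. Its product with $\R^{d-6}$ has the same properties, by the same argument. On $\R^4\times\R^2$, with polar coordinates $(\rho,\varphi)$ on the second factor, consider
\[
\mathsf g=\cosh^2\!\rho\sum_{i=1}^4\dd x_i^2+\dd\rho^2+\sinh^2\!\rho\,(\dd\varphi+\eta)^2,\qquad
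\eta=\tfrac12(x_1\dd x_2+x_3\dd x_4).
\]
The hyperbolic metric $\dd\rho^2+\sinh^2\!\rho\,\dd\varphi^2$, the function $\sinh^2\!\rho$, and the form $\sinh^2\!\rho\,\dd\varphi$ are smooth on $\R^2$. Hence $\mathsf g$ is a smooth metric, including on $Z=\{\rho=0\}$. It is complete because it dominates $\sum_i\dd x_i^2+\dd\rho^2$.

\medskip\noindent\emph{Curvature forms.}
Latin indices run from $1$ to $4$. For $\rho>0$, use the orthonormal coframe
\[
e^i=\cosh\rho\,\dd x_i,\qquad e^5=\dd\rho,\qquad e^6=\sinh\rho\,(\dd\varphi+\eta).
\]
Let $J$ be the skew-symmetric $4\times4$ matrix whose only nonzero entries above the diagonal are $J_{12}=J_{34}=1$. Put
\[
\bar e^i=\sum_jJ_{ij}e^j,\quad \varpi=\sum_ie^i\wedge\bar e^i,\quad
\lambda=\tanh\rho,\quad c=\frac{\sinh\rho}{4\cosh^2\!\rho},\quad q=\frac1{4\cosh^3\!\rho}.
\]
Then $\dd e^i=\lambda e^5\wedge e^i$, $\dd e^5=0$, and $\dd e^6=\lambda^{-1}e^5\wedge e^6+c\varpi$. The skew-symmetric solution of $\dd e^\mu=-\sum_\nu\omega_{\mu\nu}\wedge e^\nu$ is
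\[
\omega_{i5}=\lambda e^i,\qquad\omega_{65}=\lambda^{-1}e^6,\qquad\omega_{6i}=c\bar e^i,\qquad\omega_{ij}=-cJ_{ij}e^6.
\]
We have $c(\lambda^{-1}-\lambda)=c'+c\lambda=q$ and $c'+c\lambda^{-1}=2q$. Substitution into $F=\dd\omega+\omega\wedge\omega$ gives
\begin{equation}\label{eq:curvature}
\begin{aligned}
F_{ij}&=-\lambda^2e^i\wedge e^j-c^2\bar e^i\wedge\bar e^j-J_{ij}\bigl(2q\,e^5\wedge e^6+c^2\varpi\bigr),\\
F_{i5}&=-e^i\wedge e^5-q\,\bar e^i\wedge e^6,\\
F_{i6}&=-(1-c^2)e^i\wedge e^6+q\,\bar e^i\wedge e^5,\\
F_{56}&=-e^5\wedge e^6-q\varpi.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Sectional curvature.}
Represent a two-plane by a unit simple bivector $\xi$. Write $\xi_0=(\xi_{ij})_{i<j}$, $y=(\xi_{i5})_i$, $z=(\xi_{i6})_i$, and $\zeta=\xi_{12}+\xi_{34}$. Let $\bar\xi_0=((\bar e^i\wedge\bar e^j)(\xi))_{i<j}$, which has the same Euclidean norm as $\xi_0$.

The Pl\"ucker relations $\xi_{ij}\xi_{56}=y_iz_j-y_jz_i$ give $\zeta\xi_{56}=\langle y,Jz\rangle$. The sectional curvature $K=\sum_{\mu<\nu}\xi_{\mu\nu}F_{\mu\nu}(\xi)$ therefore satisfies
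\[
-K=\lambda^2\|\xi_0\|^2+c^2\bigl(\langle\xi_0,\bar\xi_0\rangle+2\zeta^2\bigr)+\xi_{56}^2+\|y\|^2+(1-c^2)\|z\|^2+6q\langle y,Jz\rangle.
\]
Here $c\le\lambda/4\le1/4$, $\zeta^2\le2\|\xi_0\|^2$, and $|6q\langle y,Jz\rangle|\le\frac34(\|y\|^2+\|z\|^2)$. It follows that $0\le-K\le2$. By continuity, this also holds on $Z$. Thus $\M=(\R^6,2\mathsf g)$ satisfies Assumption~\ref{as:M}. Let $o$ be the origin.

\medskip\noindent\emph{Primitives.}
Letting $\rho\to0$ in \eqref{eq:curvature}, the only curvature forms that remain on vectors tangent to $Z$ are
\[
F_{56}=-F_{65}=-\tfrac12(\dd x_1\wedge\dd x_2+\dd x_3\wedge\dd x_4).
\]
Hence $p_1|_Z=-\dd x_1\wedge\dots\wedge\dd x_4$. The metric induced by $2\mathsf g$ on $Z$ is Euclidean, and $p_1|_Z$ is $-1/4$ times its volume form.

A Euclidean four-ball in $Z$ with center $o$ and radius $r'<r$ lies in $\Omega$. Its volume is $r'/4$ times that of its boundary. Stokes' theorem gives $h_1(\Omega)\ge r/16$, and Theorem~\ref{thm:main} gives the first claim.

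Finally, $Z$ is totally geodesic, since it is the fixed set of the rotations in $\varphi$. We may therefore take two fields of the radial frame to span its normal bundle; the choice of basis at $o$ does not affect $\theta(B^o)$. Their connection form is a primitive of $\pm F_{56}$ on $Z$. On the $(x_1,x_2)$-plane, $F_{56}$ is $-1/4$ times the area form. Stokes' theorem on discs gives $\theta(B^o)\ge r/8$.
\end{proof}

\section{Local convergence rate analysis}\label{sec:local}

We now show that $\theta(B)$ determines the stable step sizes of Algorithm~\ref{alg}. The iterates start arbitrarily close to the solution. The size of $\Omega$ matters only because the frame must serve every location of the solution in $\Omega$.

\subsection{Assumptions and linearization}

\begin{assumption}\label{as:f}
The functions $f_n$ are of class $C^2$, and $w^*\in\Omega$ is a critical point of $f$. For each $n$, the gradient $g_n=\grad f_n(w^*)$ and the Hessian $H_n=\Hess f_n(w^*)$ satisfy $\|g_n\|\le1$ and $I\preceq H_n\preceq2I$.
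\end{assumption}

By Hessian comparison, this class includes every centroid problem $f_n=\frac12\dist(\cdot,z_n)^2$ whose data lie within distance $1$ of their centroid $w^*\in\Omega$.

\begin{definition}
For fixed $\alpha$ and $m$, the local mean-square rate is $\delta=\lim_{s\to\infty}\delta_s^{1/s}$, where
\[
\delta_s=\limsup_{\tilde w^0\to w^*}\frac{\E[\dist(\tilde w^s,w^*)^2]}{\dist(\tilde w^0,w^*)^2}.
\]
A step size is stable for $B$ if $\delta<1$ for all $m$ and all problems satisfying Assumption~\ref{as:f}. We write $\alpha^*(B)$ for the supremum of the stable step sizes, with $\sup\emptyset=0$.
\end{definition}

On $T_{w^*}\M$, let $H=\frac1N\sum_nH_n$ and $A=I-\alpha H$, and define
\[
L_nx=(H_n-H)x-\Gamma_B(x)g_n.
\]
Note that $\sum_nL_n=0$. With independent uniform indices $i_t$, consider
\begin{equation}\label{eq:linear}
x_0=y,\qquad x_t=Ax_{t-1}-\alpha L_{i_t}(x_{t-1}-y).
\end{equation}
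Write $x_m=My$ with a random matrix $M$, and let $\mathcal L(Y)=\E[MYM^T]$ for symmetric $Y$.

\begin{lemma}\label{lem:linear}
Under Assumption~\ref{as:f}, we have $\delta_s=\max_{\|y\|=1}\tr\mathcal L^s(yy^T)$. The rate $\delta$ exists, equals the spectral radius of $\mathcal L$, and is at most $\delta_1$. For R-SVRG with parallel translation, the same statements hold with $\Gamma_B$ replaced by $0$.
\end{lemma}

\subsection{Stable step sizes}

\begin{theorem}\label{thm:step}
Let $B$ be a frame on $\Omega$.
\begin{enumerate}
\item If $3\alpha(1+\theta(B))^2\le1$, then every problem satisfying Assumption~\ref{as:f} has $\delta\le\max\{1/2,(1-\alpha)^m\}$. With parallel translation, this holds for $\alpha\le1/3$.
\item If $\alpha<1$ and $\alpha\theta(B)^2>108$, then some problem satisfying Assumption~\ref{as:f} has $\delta>1$ for all sufficiently large $m$. No step size $\alpha\ge1$ is stable.
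\end{enumerate}
\end{theorem}

Thus $\alpha^*(B)$ is comparable to $(1+\theta(B))^{-2}$, with absolute constants. Combining this with Section~\ref{sec:global} gives the following.

\begin{corollary}
Under Assumption~\ref{as:M}, we have $\sup_B\alpha^*(B)\asymp(1+h(\Omega))^{-2}$. For $r<\infty$, some orthonormal frame satisfies $\alpha^*(B)\ge C^{-1}(1+r)^{-2/3}$. On the manifolds of Theorem~\ref{thm:example}, every frame satisfies $\alpha^*(B)\le Cr^{-2/3}$, the radial frame satisfies $\alpha^*(B^o)\le Cr^{-2}$, and no frame on the whole manifold has a stable step size.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
From \eqref{eq:linear},
\begin{equation}\label{eq:duhamel}
x_t=A^ty-\alpha\sum_{l=0}^{t-1}A^{t-1-l}L_{i_{l+1}}(x_l-y).
\end{equation}
The summands are martingale differences. In particular, $\E[x_t]=A^ty$.

For the first claim, we have $0\preceq A\preceq(1-\alpha)I$ and $\|L_n\|\le1+\theta(B)$. Let $V=\max_{t\le m}\E\|x_t-A^ty\|^2$. Since $\|A^ly-y\|\le\|A^my-y\|$ for $l\le m$ and $\sum_{j\ge0}(1-\alpha)^{2j}\le1/\alpha$, equation \eqref{eq:duhamel} gives
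\[
V\le\alpha(1+\theta(B))^2\bigl(\|A^my-y\|^2+V\bigr)\le\tfrac13\bigl(\|A^my-y\|^2+V\bigr).
\]
Therefore,
\[
\E\|x_m\|^2\le\|A^my\|^2+\tfrac12\|A^my-y\|^2.
\]
For $0\le\lambda\le1$, we have $\lambda^2+\frac12(1-\lambda)^2\le\max\{1/2,\lambda\}$. Applying this to the eigenvalues of $A^m$ proves the claim, also in the case of parallel translation.

For the second claim, choose $w^*\in\Omega$ and a unit vector $g\in T_{w^*}\M$ such that the map $Lx=\Gamma_B(x)g$ has norm $\vartheta$ with $\alpha\vartheta^2>108$. Take unit vectors $u,v$ with $L^Tv=\vartheta u$. In a two-plane containing them, choose an orthonormal basis $u_1,u_2$ with $u=(u_1+u_2)/\sqrt2$. Let $N=2$, $H=I+u_2u_2^T$, and
\[
f_{1,2}(\Exp_{w^*}x)=\tfrac12\langle x,Hx\rangle\pm\langle g,x\rangle.
\]
Assumption~\ref{as:f} holds, and $L_{1,2}=\mp L$.

The second moment of $x_l-y$ dominates the outer product of its mean. Hence \eqref{eq:duhamel} gives, for $Y\succeq0$,
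\[
\mathcal L(Y)\succeq\mathcal K_m(Y):=\alpha^2\sum_{j=0}^{m-1}A^jL(I-A^{m-1-j})Y(I-A^{m-1-j})L^TA^j.
\]
Both maps preserve positive semidefiniteness, so the same inequality holds for their powers. The spectral radius of $\mathcal L$ is thus at least that of $\mathcal K_m$. Since $\|A\|<1$, the maps $\mathcal K_m$ converge to $\mathcal K(Y)=\alpha^2\sum_{j\ge0}A^jLYL^TA^j$.

The matrix $W=\alpha^2\sum_{j\ge0}A^juu^TA^j$ is supported on the chosen plane, where it equals
\[
\frac\alpha2\begin{pmatrix}(2-\alpha)^{-1}&(3-2\alpha)^{-1}\\(3-2\alpha)^{-1}&(4-4\alpha)^{-1}\end{pmatrix}.
\]
The smaller eigenvalue of this block is at least its determinant divided by its trace, which is
\[
\frac{\alpha}{2(3-2\alpha)^2(6-5\alpha)}\ge\frac\alpha{108}.
\]
Consequently, $W\succeq\frac\alpha{108}vv^T$, and for $Y\succeq0$,
\[
u^T\mathcal K(Y)u=\tr(WLYL^T)\ge\frac{\alpha\vartheta^2}{108}\,u^TYu.
\]
Iterating shows that $\mathcal K$ has spectral radius greater than $1$. By continuity, so does $\mathcal K_m$ for all large $m$, and hence $\delta>1$.

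Finally, the problem with $f_n=\dist(\cdot,w^*)^2$ for all $n$ has $\delta=(1-2\alpha)^{2m}$. This is at least $1$ when $\alpha\ge1$.
\end{proof}

\section{Comparison on the SPD manifold}\label{sec:spd}

The constants in Theorem~\ref{thm:main} depend on the dimension. For the frame used in the experiments of \cite{SKM}, a direct calculation gives dimension-free bounds.

Let $\mathcal S_{++}^n$ be the manifold of $n\times n$ SPD matrices with the affine-invariant metric $\langle\xi,\eta\rangle_X=\tr(\xi X^{-1}\eta X^{-1})$. Write $X=LL^T$ for the Cholesky factorization. The \emph{Cholesky frame} \cite{YHAG} sends a symmetric matrix $A$ to $LAL^T$. It is orthonormal when $A$ is measured in the Frobenius norm.

\begin{proposition}
For every $n\ge2$, the Cholesky frame has $\theta=1/\sqrt2$, and every orthonormal frame on $\mathcal S_{++}^n$ has $\theta\ge1/(2\sqrt2)$.
\end{proposition}

\begin{proof}
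The connection is $\nabla_\eta\xi=\mathrm D\xi[\eta]-\frac12(\eta X^{-1}\xi+\xi X^{-1}\eta)$. In the direction $\eta=LUL^T$, the derivative of $L$ is $L(U/2+S)$, where $S$ is skew-symmetric and $S_{ij}=U_{ij}/2$ for $i>j$. Hence
\[
\nabla_\eta(LAL^T)=L(SA-AS)L^T.
\]
The nonzero singular values of $S$ occur in pairs, so
\[
\|SA-AS\|_{\mathrm F}\le2\|S\|\|A\|_{\mathrm F}\le\sqrt2\,\|S\|_{\mathrm F}\|A\|_{\mathrm F}\le\tfrac1{\sqrt2}\|U\|_{\mathrm F}\|A\|_{\mathrm F}.
\]
Equality holds for $U=E_{12}+E_{21}$ and $A=E_{11}-E_{22}$, where the $E_{ij}$ are the matrix units.

For the lower bound, let $B$ be orthonormal with $\theta=\theta(B)<\infty$. The matrices $\operatorname{diag}(Y,I_{n-2})$ with $\det Y=1$ form a totally geodesic hyperbolic plane of curvature $-1/2$. Choose orthonormal tangent fields $e_1,e_2$ on this plane. With the flat metric connection $D=\nabla-\Gamma_B$, define the one-forms $\nu=\langle\nabla e_1,e_2\rangle$ and $\nu'=\langle De_1,e_2\rangle$.

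Then $\dd\nu$ is $\pm1/2$ times the area form, and $\|\nu-\nu'\|\le\theta$. Flatness gives
\[
\dd\nu'(u,v)=\langle D_ve_1,D_ue_2\rangle-\langle D_ue_1,D_ve_2\rangle.
\]
The components tangent to the plane contribute nothing to these inner products. The normal components of $De_i$ are those of $-\Gamma_Be_i$. Hence $\|\dd\nu'\|\le2\theta^2$.

We apply Stokes' theorem to $\nu-\nu'$ on discs of increasing radius. The ratio of perimeter to area tends to $1/\sqrt2$, so $1/2\le2\theta^2+\theta/\sqrt2$. This is equivalent to $\theta\ge1/(2\sqrt2)$.
\end{proof}

\section{Conclusion}

On Hadamard manifolds of bounded curvature, the best accuracy of a path-independent vector transport is determined by the primitives of the Pontryagin forms. The error constant is bounded for $d\le3$, and its worst-case order on a ball of radius $r$ is $r^{1/3}$ for $d\ge6$. The corresponding stable step size of R-SVRG has order $r^{-2/3}$.

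Two matters remain open. Theorem~\ref{thm:main} holds for $d=4,5$, but we have not determined whether $h(\M)$ can be infinite in those dimensions. In addition, our construction uses a compactness argument, so it provides neither an explicit dependence on $d$ nor a frame that is known to be cheap to evaluate.

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
Along a curve $\gamma$ starting at $w$,
\[
\frac{\dd}{\dd t}\bigl(P_\gamma^{w\leftarrow\gamma(t)}B_{\gamma(t)}B_w^{-1}\bigr)=P_\gamma^{w\leftarrow\gamma(t)}\Gamma_B(\dot\gamma)B_{\gamma(t)}B_w^{-1}.
\]
Evaluation at $t=0$ gives the expansion. For orthonormal $B$, the right-hand side has norm at most $\theta(B)\|\dot\gamma\|$, and integration gives the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variation}]
Let $\gamma(\cdot,t)\colon[0,1]\to\M$ be the geodesic from $x(t)$ to $w(t)$, with parameter $\varepsilon$. Extend $e(t)$ along it by parallel translation. Then
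\[
\frac{\mathrm D}{\dd\varepsilon}\frac{\mathrm D}{\dd t}e=F(\partial_\varepsilon\gamma,\partial_t\gamma)e.
\]
In nonpositive curvature, the norm of the Jacobi field $\partial_t\gamma$ is convex in $\varepsilon$. It is therefore at most $\max\{\|\dot x\|,\|\dot w\|\}$. Since $\|\partial_\varepsilon\gamma\|=\dist(x,w)$, integration in $\varepsilon$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
A Busemann function on $\M$ is of class $C^2$, has unit gradient, and has Hessian between $0$ and $I$ \cite{HI}. Approximate its gradient in the fine $C^1$ topology and normalize. This gives a smooth unit vector field $V$ with $\|\nabla V\|\le2$. Define
\[
\Gamma(u)\xi=\langle\xi,V\rangle\nabla_uV-\langle\xi,\nabla_uV\rangle V.
\]
The connection $D^0=\nabla-\Gamma$ preserves the metric, makes $V$ parallel, and is the projection of $\nabla$ on $V^\perp$. Its curvature $F_0$ annihilates $V$, so $\Pf(F_0)=0$. By the Gauss equation, $F_0$ on $V^\perp$ is the projection of $F$ plus a term quadratic in $\nabla V$. Thus $\Gamma$, $F_0$, and $F$ are bounded by $C$, and Lemma~\ref{lem:trans} gives the primitive.
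\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extension}]
Identify $\sigma$ with a Euclidean ball by a fixed bi-Lipschitz map. If the claim fails, there are maps $g_n$ satisfying the hypotheses for which the infimum of the Lipschitz constants in the relative homotopy class tends to infinity.

By the Arzel\`a--Ascoli theorem, we may pass to a subsequence whose boundary values are uniformly within half the injectivity radius of $G$ from those of $g_1$. Short geodesics give homotopies $c_n$ from $g_n|_{\partial\sigma}$ to $g_1|_{\partial\sigma}$ with uniformly bounded Lipschitz constants. Attach $c_n$ to $g_n$ as a collar, and call the result $\hat g_n$.

The maps $\hat g_n$ have the same boundary values, and the integrals $\int\hat g_n^*\tau_Q$ are bounded. Gluing $\hat g_n$ to $\hat g_1$ with the opposite orientation gives an element of $\pi_k(G)$ with bounded periods. By Lemma~\ref{lem:periods}, only finitely many elements occur. Hence infinitely many $\hat g_n$ are homotopic, relative to the boundary, to a single $\hat g_{n_0}$.

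For these $n$, the map $g_n$ is relatively homotopic to $\hat g_{n_0}$ with the reversed collar $c_n$ attached. These representatives have uniformly bounded Lipschitz constants, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complex}]
Let $Y\subset\Omega$ be a maximal set of points at mutual distance at least $1$. The simplices of $X$ are the subsets of $Y$ with diameter at most $4$. By volume comparison, a ball of radius $4$ contains at most $C$ points of $Y$. Thus $X$ is locally finite and $\dim X\le C$.

For barycentric coordinates $t=(t_y)$, let $\psi(t)$ be the minimizer of $\frac12\sum_yt_y\dist(\cdot,y)^2$. This centroid is unique and lies in every closed ball containing the points with $t_y>0$ \cite{Kar}. Hence it lies in $\Omega$ and within distance $4$ of each vertex of the simplex. The Hessian of the minimized function is at least $I$. Differentiating the optimality condition gives
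\[
\|\dot\psi\|\le\Bigl\|\sum_y\dot t_y\Exp_\psi^{-1}(y)\Bigr\|\le4\sum_y|\dot t_y|,
\]
which proves the first property.

Let $\phi(w)$ have barycentric coordinates proportional to $\max\{2-\dist(w,y),0\}$. By maximality of $Y$, these weights sum to at least $1$. At most $C$ of them are nonzero, so the coordinates are locally $C$-Lipschitz. A neighborhood of $w$ is mapped into the simplex $\{y\in Y:\dist(w,y)\le2\}$. The centroid $\psi(\phi(w))$ lies in the closed ball of radius $2$ about $w$, which proves the second property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Write $w=\Exp_{w^*}x$ and $\tilde w=\Exp_{w^*}y$, and identify their tangent spaces with $T_{w^*}\M$ by radial parallel translation. Then $\grad f_n(w)=g_n+H_nx+o(\|x\|)$. By Lemma~\ref{lem:theta},
\[
B_wB_{\tilde w}^{-1}=I+\Gamma_B(x-y)+O(\|x\|^2+\|y\|^2).
\]
For parallel translation, Lemma~\ref{lem:theta} and \eqref{eq:radial} give the same expansion without the linear term. The search direction with index $n$ is therefore
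\[
Hx+L_n(x-y)+o(\|x\|+\|y\|).
\]
In normal coordinates, a retraction agrees with addition to first order. Hence one step agrees with \eqref{eq:linear} to first order.

For fixed $s$ and $m$, there are only finitely many index sequences, so the remainder is uniform over them. Independence of the epochs gives the formula for $\delta_s$. Since $\mathcal L$ preserves positive semidefiniteness, $\delta_s$ is the operator norm of $\mathcal L^s$ for the trace norm on symmetric matrices. The remaining claims follow from Gelfand's formula.
\end{proof}

\end{document}
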